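# A SHORT PROOF OF THE CONVERGENCE RATES OF APPROXIMATE PATH FOLLOWING FOR SPARSE NONCONVEX LEARNING PROBLEMS

Claude

*Autonomous unpublished manuscript*

Wang, Liu and Zhang (2014) showed that a warm-started proximal-gradient method computes the regularization path of a nonconvex penalized $M$-estimator at a geometric rate, and that the solutions it finds are statistically accurate. We give a short, self-contained proof of their theorem for the same algorithm. The proof rests on the fact that an accepted step moves closer to every sparse vector whose objective value is no larger than that of the new iterate. Applied to the true parameter, this fact confines the iterates to a Euclidean ball in which thresholding preserves sparsity. Applied to the best sparse vector, it shows that this vector is a local solution and that the iterates converge to it geometrically. No recursion for objective values and no subsequence argument is needed. The assumptions are weaker than the original ones, and the constants are no larger. The estimation rates and the oracle property follow in a few more lines.

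**1. Introduction.** Many estimators of a sparse vector $\beta^*\in\mathbb R^d$ are defined through an objective of the form

$$\phi_\lambda(\beta)=\mathcal L(\beta)+\sum_{j=1}^d p_\lambda(\beta_j), \tag{1.1}$$

with a smooth loss $\mathcal L$ and a penalty $p_\lambda$. When either term is nonconvex, a useful guarantee must concern the point that an algorithm actually finds. Wang, Liu and Zhang (2014), hereafter WLZ, gave such a guarantee for a method that lowers $\lambda$ geometrically and runs warm-started proximal-gradient iterations at each value. Their main result, Theorem 4.5 of that paper, establishes convergence to a local solution in every stage, logarithmic iteration counts, and geometric decay of the objective gap along the path. Their Theorems 4.7, 4.8 and 4.10 give the statistical consequences.

The difficulty is that (1.1) is strongly convex only along sparse directions, so every iterate must be shown to be sparse. WLZ adapt the strategy that Xiao and Zhang (2013) developed for the Lasso, which Eghbali and Fazel (2015) also use for decomposable norms. A small optimality residual at the start of a stage bounds the objective value. Descent preserves that bound, the bound controls the estimation error in two norms, and these control the next support. A separate analysis of objective values gives the rate. In the nonconvex case, WLZ also construct the limit by studying convergent subsequences.

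In this paper, we follow Euclidean distances instead. If an accepted step takes a sparse $x$ to a sparse $x^+$, the standard three-point inequality gives, for a fixed $\theta<1$,

$$\|x^+-z\|\le\theta\|x-z\|\quad\text{for every sparse } z \text{ with } \phi_\lambda(z)\le\phi_\lambda(x^+). \tag{1.2}$$

The point $z$ need not be stationary. Our contribution is to show that two choices of $z$ carry the proof.

- With $z=\beta^*$, either the step does not increase the distance to $\beta^*$, or $\phi_\lambda(x^+)<\phi_\lambda(\beta^*)$, which itself places $x^+$ near $\beta^*$. Hence a ball around $\beta^*$ is invariant. Inside that ball, one inequality bounds the size of the next support.
- With $z$ a minimizer of $\phi_\lambda$ over the sparse vectors, the condition in (1.2) always holds. Taking $x=z$ shows that $z$ is a local solution, and taking $x$ to be an iterate gives the rate.

Bounding the next support by the Euclidean error alone is an idea found in Yang et al. (2014, Proposition 1) and, for hard thresholding, in Ndaoud (2020). Those papers treat least squares with a fixed step size and a nearly isometric design, so that the gradient step is itself a contraction. That property is unavailable for the line search of WLZ, and (1.2) takes its place.

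In §2 and §3 we describe the problems and the algorithm. In §4 we state the theorems and check that they imply those of WLZ. All proofs are in §5, and §6 compares the argument with earlier ones.

**Notation:** We write $\|\cdot\|$ for the Euclidean norm and $\|v\|_0$ for the number of nonzero entries of $v$. The vector $v_J$ agrees with $v$ on $J$ and vanishes elsewhere. We put $S=\operatorname{supp}(\beta^*)$ and $s^*=|S|$, and $\bar S$ is the complement of $S$.

## 2. Nonconvex Sparse Learning Problems.

2.1. *The Penalty.* Let $p_\lambda(u)=\lambda|u|+q_\lambda(u)$ with $q_\lambda$ differentiable. We use three of the five regularity conditions of WLZ and keep their labels. For constants $\zeta_-\ge\zeta_+\ge0$ and every $\lambda>0$:

(a) all difference quotients of $q_\lambda'$ lie in $[-\zeta_-,-\zeta_+]$;

(c) $q_\lambda(0)=q_\lambda'(0)=0$;

(d) $|q_\lambda'|\le\lambda$.

These cover the $\ell_1$ penalty, SCAD (Fan and Li, 2001) and MCP (Zhang, 2010). By (a) and (c) we have $uq_\lambda'(u)\le0$, so (d) yields

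$$|q_\lambda'(u)+\lambda\xi|\le\lambda\qquad\text{for all }u\in\mathbb R,\ \xi\in\partial|u|. \tag{2.1}$$

2.2. *The Loss.* The loss $\mathcal L$ is twice continuously differentiable and need not be convex. The domain is $\Omega=\{\beta\in\mathbb R^d:\|\beta\|\le R\}$, where $0<R\le\infty$ and $\beta^*\in\Omega$. WLZ take $R=\infty$ for the least squares and elliptical design losses, and $R<\infty$ for the logistic loss. We write

$$f_\lambda(\beta)=\mathcal L(\beta)+\sum_j q_\lambda(\beta_j),\qquad\text{so that}\qquad\phi_\lambda=f_\lambda+\lambda\|\cdot\|_1 .$$

## 3. The Approximate Path Following Method.

This section restates Algorithms 1–3 of WLZ.

3.1. *Path Following.* Put $\lambda_0=\|\nabla\mathcal L(0)\|_\infty$ and $\lambda_t=\eta^t\lambda_0$, ending at $\lambda_N=\lambda_{\rm tgt}\in(0,\lambda_0)$. The tolerances are $\epsilon_t=\lambda_t/4$ for $t<N$ and $\epsilon_N=\epsilon_{\rm opt}$. Accuracy at $x\in\Omega$ is measured by

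$$\omega_\lambda(x)=\min_{\xi\in\partial\|x\|_1}\ \sup_{z\in\Omega,\,z\ne x}\frac{\langle\nabla f_\lambda(x)+\lambda\xi,\ x-z\rangle}{\|x-z\|_1}. \tag{3.1}$$

As in WLZ, $x$ is an *exact local solution* if it satisfies the first-order condition $\omega_\lambda(x)\le0$.

Set $\widetilde\beta_0=0$. Stage $t\ge1$ starts from $\beta_t^0=\widetilde\beta_{t-1}$ and generates $\beta_t^1,\beta_t^2,\dots$ by the iteration below, with $\lambda=\lambda_t$. It stops at the first index $K_t\ge1$ with $\omega_{\lambda_t}(\beta_t^{K_t})\le\epsilon_t$ and returns $\widetilde\beta_t=\beta_t^{K_t}$. Statements about all $k$ refer to the sequence obtained by ignoring the stopping rule in that stage.

3.2. *The Proximal-Gradient Iteration.* Given $x\in\Omega$ and $L>0$, let $T_L(x)$ be the minimizer over $z\in\Omega$ of

$$\psi_L(z;x)=f_\lambda(x)+\langle\nabla f_\lambda(x),z-x\rangle+\frac L2\|z-x\|^2+\lambda\|z\|_1 .$$

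The line search first tries $L=\max\{L_{\min},L'/2\}$. Here $L'$ is the most recently accepted value, carried over between stages and initially equal to $L_{\min}$. It doubles $L$ until

$$\phi_\lambda(T_L(x))\le\psi_L(T_L(x);x), \tag{3.2}$$

and then accepts $x^+=T_L(x)$ as the next iterate.

## 4. Theoretical Results.

4.1. *Assumptions.*

**Assumption 4.1.** $\|\nabla\mathcal L(\beta^*)\|_\infty\le\lambda_{\rm tgt}/8$.

Since $\lambda_{\rm tgt}<\lambda_0$, this forces $\beta^*\neq0$, so $s^*\ge1$.

**Assumption 4.2.** There are an integer $\widetilde s$ and constants $\zeta_-<\rho_-\le\rho_+<\infty$ such that

$$\rho_-\|v\|^2\le v^T\nabla^2\mathcal L(\beta)v\le\rho_+\|v\|^2\qquad\text{for }\beta\in\Omega,\ \|v\|_0\le s^*+2\widetilde s,$$

and $\widetilde s\ge49\kappa^2s^*$, where

$$\mu=\rho_--\zeta_-,\qquad M=\rho_+-\zeta_+,\qquad\kappa=M/\mu\ge1 .$$

**Assumption 4.3.** $\eta\in[1/2,1)$, $\ 0<\epsilon_{\rm opt}\le\lambda_{\rm tgt}/4$, and $0<L_{\min}\le2M$.

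The hypotheses of WLZ imply these. They require $\widetilde s>(144\kappa^2+250\kappa)s^*$, $\eta\in[0.9,1)$ and $\epsilon_{\rm opt}\ll\lambda_{\rm tgt}/4$. They take $L_{\min}$ to be small, and their proof (§D.7) uses exactly the bound $L_{\min}\le2M$.

4.2. *Main Theorems.* The sparse vectors of the introduction are the elements of

$$\mathcal K=\{x\in\Omega:\|x_{\bar S}\|_0<\widetilde s\}.$$

This closed set appears only in the analysis.

4.2.1. *Computational Theory.*

**Theorem 4.4** (Geometric Convergence)**.** Under Assumptions 4.1–4.3, the following hold.

1. **Within a stage.** For $t=1,\dots,N$, the set $\mathcal K$ contains a unique exact local solution $\widehat\beta_{\lambda_t}$ for $\lambda_t$, and this point minimizes $\phi_{\lambda_t}$ over $\mathcal K$. All iterates lie in $\mathcal K$, and
$$\|\beta_t^k-\widehat\beta_{\lambda_t}\|\le\Big(1-\frac1{2\kappa}\Big)^{k/2}\,\frac{6\lambda_t\sqrt{s^*}}{\mu},\qquad K_t\le4\kappa\log\frac{48\kappa\lambda_t\sqrt{s^*}}{\epsilon_t}. \tag{4.1}$$

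2. **Over the path.** The total number of iterations is at most
$$4\kappa(N-1)\log\big(192\kappa\sqrt{s^*}\big)+4\kappa\log\frac{48\kappa\lambda_{\rm tgt}\sqrt{s^*}}{\epsilon_{\rm opt}} .$$

3. **Objective values.**
$$\phi_{\lambda_{\rm tgt}}(\widetilde\beta_t)-\phi_{\lambda_{\rm tgt}}(\widehat\beta_{\lambda_{\rm tgt}})\le\begin{cases}9\lambda_t^2s^*/\mu,&0\le t<N,\\[2pt] 4\lambda_{\rm tgt}s^*\epsilon_{\rm opt}/\mu,&t=N.\end{cases}$$

This implies Theorem 4.5 of WLZ with its stated constants. Their bound for a stage is $C'\log(C\lambda_t\sqrt{s^*}/\epsilon_t)$, where

$$C=2\sqrt{21\kappa}\,(1+\kappa)\ge18\kappa,\qquad C'=2\Big/\log\Big(1+\frac1{8\kappa-1}\Big)\ge14\kappa .$$

With $w=\kappa\lambda_t\sqrt{s^*}/\epsilon_t\ge4$, our bound is $4\kappa\log(48w)\le8\kappa\log(18w)$, which is smaller. Their bound for the path is the sum over stages. Their objective bounds are $105\lambda_{t+1}^2s^*/\mu$ and $21\lambda_{\rm tgt}s^*\epsilon_{\rm opt}/\mu$, and $9\lambda_t^2\le36\lambda_{t+1}^2$.

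4.2.2. *Statistical Theory.* The refined results concern penalties that are eventually flat:

$$p_{\lambda_t}'(u)=0\quad\text{whenever }|u|\ge\nu_t, \tag{4.2}$$

for some $\nu_t>0$. In that case let $S_1=\{j\in S:|\beta_j^*|\ge\nu_t\}$ and $s_2^*=|S\setminus S_1|$.

**Theorem 4.5** (Estimation Error)**.** Under Assumptions 4.1–4.3, for $t=1,\dots,N$,

$$\|\widetilde\beta_t-\beta^*\|\le\frac{11}{8}\cdot\frac{\lambda_t\sqrt{s^*}}\mu .$$

If (4.2) holds, then also

$$\|\widehat\beta_{\lambda_t}-\beta^*\|\le\frac{\|(\nabla\mathcal L(\beta^*))_{S_1}\|}{\mu}+\frac98\cdot\frac{\lambda_t\sqrt{s_2^*}}{\mu}.$$

These are Theorems 4.7 and 4.8 of WLZ, with $11/8$ and $9/8$ in place of $21/8$ and $3$.

For the last result, let $\Omega=\mathbb R^d$ and $\mathcal L(\beta)=\|\mathbf y-\mathbf X\beta\|^2/(2n)$, where $\mathbf X$ is fixed and $\mathbf y=\mathbf X\beta^*+\mathbf e$. The entries of $\mathbf e$ are independent, centered and sub-Gaussian with variance proxy $\sigma^2$. Put $\gamma=\max_j\|\mathbf X_j\|^2/n$, where $\mathbf X_j$ is the $j$-th column. The oracle estimator $\widehat\beta_{\rm O}$ minimizes $\mathcal L$ over vectors supported in $S$.

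**Theorem 4.6** (Oracle Property)**.** In this model, let Assumptions 4.2 and 4.3 hold. Outside an event of probability at most $2d\exp\{-n\lambda_{\rm tgt}^2/(2\gamma\sigma^2)\}$, Assumption 4.1 implies

$$\widehat\beta_{\lambda_t}=\widehat\beta_{\rm O}\qquad\text{and}\qquad\operatorname{supp}(\widehat\beta_{\lambda_t})=S$$

at every stage $t$ for which (4.2) holds and $\min_{j\in S}|\beta_j^*|\ge2\nu_t$.

This is Theorem 4.10 of WLZ with an explicit failure probability. That probability is at most $2/d$ once $\lambda_{\rm tgt}\ge2\sigma\sqrt{\gamma\log d/n}$, which is less than the usual union bound requires for Assumption 4.1.

## 5. Proof of Main Results.

Fix $\lambda\ge\lambda_{\rm tgt}$, and omit it from the notation when no confusion can arise. Define

$$r_\lambda=\frac{\lambda\sqrt{s^*}}\mu,\qquad\mathcal B_\lambda=\{x\in\mathcal K:\|x-\beta^*\|\le3r_\lambda\},$$

$$\theta=\sqrt{1-\frac1{2\kappa}},\qquad g_L(x)=Lx-\nabla f(x).$$

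Assumption 4.1 and condition (c) give

$$|\nabla_jf(\beta^*)|\le\lambda/8\qquad\text{for }j\in\bar S. \tag{5.1}$$

The first lemma records what the sparse eigenvalues provide.

**Lemma 5.1.** Let $x,z\in\mathcal K$ and $h=z-x$. Then

$$\frac\mu2\|h\|^2\le f(z)-f(x)-\langle\nabla f(x),h\rangle\le\frac M2\|h\|^2. \tag{5.2}$$

If $0<L\le2M$ and $|J\cup\operatorname{supp}(h)|\le s^*+2\widetilde s$, then

$$\|(g_L(z)-g_L(x))_J\|\le2M\|h\|. \tag{5.3}$$

If $\omega(x)\le\epsilon$, then

$$\phi(x)-\phi(z)\le\epsilon\|h\|_1-\frac\mu2\|h\|^2. \tag{5.4}$$

PROOF. For $0<\tau\le1$ we have $\nabla f(x+\tau h)-\nabla f(x)=\tau H_\tau h$. Here $H_\tau$ is the average of $\nabla^2\mathcal L$ over the segment $[x,x+\tau h]$ plus, by (a), a diagonal matrix with entries in $[-\zeta_-,-\zeta_+]$. Each principal submatrix of $H_\tau$ of order at most $s^*+2\widetilde s$ therefore has its spectrum in $[\mu,M]$.

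The middle term of (5.2) equals $\int_0^1\tau\,h^TH_\tau h\,d\tau$, and $\|h\|_0<s^*+2\widetilde s$. This proves (5.2). Next, $g_L(z)-g_L(x)=(LI-H_1)h$, and the principal submatrix of $LI-H_1$ on $J\cup\operatorname{supp}(h)$ has operator norm at most $2M$. This proves (5.3). Finally, let $\xi$ attain the minimum in (3.1). Adding $\lambda\|z\|_1-\lambda\|x\|_1\ge\lambda\langle\xi,h\rangle$ to the lower bound in (5.2) gives (5.4). □

The second lemma gives two sufficient conditions for a sparse vector to be near $\beta^*$. Let $a_j=\nabla_j\mathcal L(\beta^*)+p_\lambda'(\beta_j^*)$ for $j\in S$, and $a_j=0$ otherwise. By Assumption 4.1 and (2.1), $|a_j|\le9\lambda/8$.

**Lemma 5.2.** Let $x\in\mathcal K$ and $h=x-\beta^*$.

(i) If $\phi(x)\le\phi(\beta^*)$, then $x\in\mathcal B_\lambda$.

(ii) If $\omega(x)\le\epsilon$ with $0\le\epsilon\le\lambda/4$, then

$$\|h\|\le\frac{\|a\|+\epsilon\sqrt{s^*}}\mu\le\frac{11}8r_\lambda,\qquad\|h\|_1\le\frac{2\lambda s^*}\mu .$$

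PROOF. We have $\|x\|_1-\|\beta^*\|_1\ge\sum_{j\in S}\operatorname{sign}(\beta_j^*)h_j+\|h_{\bar S}\|_1$. Together with (5.1) and (5.2), this gives

$$\phi(x)-\phi(\beta^*)\ge\frac\mu2\|h\|^2+\frac78\lambda\|h_{\bar S}\|_1-\|a\|\,\|h\|. \tag{5.5}$$

In case (i) it follows that $\|h\|\le2\|a\|/\mu\le9r_\lambda/4$.

In case (ii), bound the left side of (5.5) by (5.4), and use $\|h_S\|_1\le\sqrt{s^*}\|h\|$:

$$\mu\|h\|^2+\frac58\lambda\|h_{\bar S}\|_1\le\big(\|a\|+\epsilon\sqrt{s^*}\big)\|h\|\le\frac{11}8\lambda\sqrt{s^*}\|h\| .$$

This bounds $\|h\|$. Adding $\frac58\lambda\|h_S\|_1\le\frac58\lambda\sqrt{s^*}\|h\|$ gives

$$\frac58\lambda\|h\|_1\le2\lambda\sqrt{s^*}\|h\|-\mu\|h\|^2\le\frac{\lambda^2s^*}{\mu}.\qquad\square$$

The third lemma describes one iteration and is the core of the proof.

**Lemma 5.3.** Let $x\in\mathcal B_\lambda$, and start the line search at a value in $(0,2M]$. Then it accepts some $L\le2M$, the new iterate $x^+$ lies in $\mathcal B_\lambda$, and

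$$\|x^+-z\|\le\theta\|x-z\|\quad\text{for all }z\in\mathcal K\text{ with }\phi(z)\le\phi(x^+), \tag{5.6}$$

$$\omega(x^+)\le2M\|x^+-x\|. \tag{5.7}$$

PROOF. **Sparsity.** Let $0<L\le2M$. Up to a term independent of $z$,

$$\psi_L(z;x)=\frac L2\|z\|^2-\langle g_L(x),z\rangle+\lambda\|z\|_1 .$$

If $|g_L(x)_j|\le\lambda$, replacing a nonzero $z_j$ by zero lowers this expression and keeps $z$ in $\Omega$. Hence $|g_L(x)_j|>\lambda$ on the support of $T_L(x)$. On $\bar S$ we have $|g_L(\beta^*)_j|\le\lambda/8$ by (5.1). If the support of $T_L(x)$ contained a set $J\subseteq\bar S$ of size $\widetilde s$, then (5.3) would give

$$\frac78\lambda\sqrt{\widetilde s}\le\|(g_L(x)-g_L(\beta^*))_J\|\le2M\cdot3r_\lambda=6\kappa\lambda\sqrt{s^*}. \tag{5.8}$$

This contradicts $\sqrt{\widetilde s}\ge7\kappa\sqrt{s^*}$, so $T_L(x)\in\mathcal K$.

By (5.2), every $L\in[M,2M]$ now passes the test (3.2). The search therefore doubles only values below $M$, and it ends with $L\le2M$ and $x^+\in\mathcal K$.

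**Contraction.** Let $z\in\mathcal K$. Use (3.2), then the fact that $x^+$ minimizes the $L$-strongly convex function $\psi_L(\cdot\,;x)$ over $\Omega$, and then (5.2):

$$\phi(x^+)\le\psi_L(x^+;x)\le\psi_L(z;x)-\frac L2\|x^+-z\|^2\le\phi(z)+\frac{L-\mu}2\|x-z\|^2-\frac L2\|x^+-z\|^2. \tag{5.9}$$

Since $1-\mu/L\le\theta^2$, this proves (5.6).

**Invariance.** If $\phi(x^+)\le\phi(\beta^*)$, then $x^+\in\mathcal B_\lambda$ by Lemma 5.2(i). Otherwise (5.6) applies with $z=\beta^*$, and again $x^+\in\mathcal B_\lambda$.

**Residual.** The optimality condition for $x^+$ provides $\xi\in\partial\|x^+\|_1$ such that $\langle Lx^+-g_L(x)+\lambda\xi,\,x^+-z\rangle\le0$ for all $z\in\Omega$. Equivalently,

$$\langle\nabla f(x^+)+\lambda\xi,\,x^+-z\rangle\le\langle g_L(x)-g_L(x^+),\,x^+-z\rangle .$$

Thus $\omega(x^+)\le\|g_L(x)-g_L(x^+)\|_\infty$. Because $\|x^+-x\|_0<s^*+2\widetilde s$, inequality (5.3) applies to every singleton $J$ and gives (5.7). □

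PROOF OF THEOREM 4.4. **The limit.** Let $\widehat\beta_\lambda$ minimize $\phi$ over the compact set $\mathcal B_\lambda$, which contains $\beta^*$. By Lemma 5.2(i), it minimizes $\phi$ over all of $\mathcal K$. Hence $z=\widehat\beta_\lambda$ is always admissible in (5.6).

Apply Lemma 5.3 with $x=\widehat\beta_\lambda$. Then (5.6) gives $x^+=\widehat\beta_\lambda$, and (5.7) gives $\omega(\widehat\beta_\lambda)\le0$. So $\widehat\beta_\lambda$ is an exact local solution. Any exact local solution $x\in\mathcal K$ equals it, since (5.4) gives

$$0\le\phi(x)-\phi(\widehat\beta_\lambda)\le-\frac\mu2\|x-\widehat\beta_\lambda\|^2 .$$

**The path.** We show by induction that $\widetilde\beta_t\in\mathcal K$, that $\omega_{\lambda_t}(\widetilde\beta_t)\le\lambda_t/4$, and that the stored value $L'$ is at most $2M$. For $t=0$, take $\xi=-\nabla\mathcal L(0)/\lambda_0$ in (3.1) and recall that $L'=L_{\min}$.

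Suppose the claim holds for $t-1$. Lemma 5.2(ii) and $\eta\ge1/2$ give

$$\|\beta_t^0-\beta^*\|\le\tfrac{11}8r_{\lambda_{t-1}}\le3r_{\lambda_t}. \tag{5.10}$$

Stage $t$ thus starts in $\mathcal B_{\lambda_t}$, and Lemma 5.3 applies to each of its iterations in turn. The diameter of $\mathcal B_{\lambda_t}$ is at most $6r_{\lambda_t}$, so (5.6) yields

$$\|\beta_t^k-\widehat\beta_{\lambda_t}\|\le6r_{\lambda_t}\theta^k .$$

By (5.7) and the triangle inequality, for $k\ge1$,

$$\omega_{\lambda_t}(\beta_t^k)\le2M\cdot12r_{\lambda_t}\theta^{k-1}\le24\kappa\lambda_t\sqrt{s^*}\,e^{-(k-1)/(4\kappa)} .$$

The stage therefore stops, which completes the induction, and

$$K_t\le2+4\kappa\log\big(24\kappa\lambda_t\sqrt{s^*}/\epsilon_t\big).$$

Since $2\le4\kappa\log2$, result 1 follows. Summing over $t$ gives result 2.

**Objective values.** Lemma 5.2(ii), applied at $\lambda_t$ and at $\lambda_{\rm tgt}$, gives

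$$\|\widetilde\beta_t-\widehat\beta_{\lambda_{\rm tgt}}\|_1\le4\lambda_ts^*/\mu\qquad(0\le t\le N).$$

For $t=N$ we have $\omega_{\lambda_{\rm tgt}}(\widetilde\beta_N)\le\epsilon_{\rm opt}$. For $t<N$, fix $\xi\in\partial\|\widetilde\beta_t\|_1$ and change $\lambda$ from $\lambda_t$ to $\lambda_{\rm tgt}$. By (2.1), each coordinate of $\nabla f_\lambda(\widetilde\beta_t)+\lambda\xi$ moves by at most $2\lambda_t$. Hence $\omega_{\lambda_{\rm tgt}}(\widetilde\beta_t)\le9\lambda_t/4$. In both cases, (5.4) at $\lambda=\lambda_{\rm tgt}$ gives result 3. □

PROOF OF THEOREM 4.5. Apply Lemma 5.2(ii) to $\widetilde\beta_t$ with $\epsilon=\epsilon_t$, and to $\widehat\beta_{\lambda_t}$ with $\epsilon=0$. Under (4.2) we have $a_j=\nabla_j\mathcal L(\beta^*)$ on $S_1$, so $\|a\|\le\|(\nabla\mathcal L(\beta^*))_{S_1}\|+\frac98\lambda_t\sqrt{s_2^*}$. □

PROOF OF THEOREM 4.6. Let $\mathbf X_S$ consist of the columns indexed by $S$, and let $P$ be the orthogonal projection onto their span. Assumption 4.2 gives $\mathbf X_S^T\mathbf X_S\succeq n\rho_-I$ and $\rho_-\le\gamma$. So $\widehat\beta_{\rm O}$ is unique, its error on $S$ is $(\mathbf X_S^T\mathbf X_S)^{-1}\mathbf X_S^T\mathbf e$, and

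$$\nabla\mathcal L(\widehat\beta_{\rm O})=-\mathbf X^T(I-P)\mathbf e/n ,$$

which vanishes on $S$.

Consider the $d$ variables $\rho_-(\widehat\beta_{\rm O}-\beta^*)_j$ for $j\in S$ and $\nabla_j\mathcal L(\widehat\beta_{\rm O})$ for $j\in\bar S$. Each has the form $\langle v,\mathbf e\rangle$ with $\|v\|^2\le\gamma/n$. By the sub-Gaussian tail bound and a union bound, all of them are at most $\lambda_{\rm tgt}$ in absolute value, outside an event of the stated probability.

Suppose these bounds hold. By (4.2), (a) and (c),

$$\lambda_{\rm tgt}\le\lambda_t=-q_{\lambda_t}'(\nu_t)\le\zeta_-\nu_t\le\rho_-\nu_t .$$

Hence $\|\widehat\beta_{\rm O}-\beta^*\|_\infty\le\nu_t$, and $|(\widehat\beta_{\rm O})_j|\ge\nu_t$ on $S$. In particular $\operatorname{supp}(\widehat\beta_{\rm O})=S$. Choose $\xi_j=\operatorname{sign}((\widehat\beta_{\rm O})_j)$ on $S$ and $\xi_j=-\nabla_j\mathcal L(\widehat\beta_{\rm O})/\lambda_t$ on $\bar S$. Then $\xi\in\partial\|\widehat\beta_{\rm O}\|_1$ and $\nabla f_{\lambda_t}(\widehat\beta_{\rm O})+\lambda_t\xi=0$. Thus $\widehat\beta_{\rm O}$ is an exact local solution in $\mathcal K$, and it equals $\widehat\beta_{\lambda_t}$ by Theorem 4.4. □

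## 6. Discussion.

The table shows what takes the place of each main part of the original proof. Numbers in the middle column refer to WLZ and its supplement.

| Task | In WLZ | Here |
|---|---|---|
| Keeping the iterates near $\beta^*$ | From residual to objective gap, through descent, and back to distance (Lemmas 5.2, 5.3, D.1) | Lemma 5.2(i), or (5.6) with $z=\beta^*$ |
| Sparsity of the next iterate | Three separate counts, using $\ell_1$ and $\ell_2$ errors (Lemma 5.4) | (5.8) |
| Existence of the limit | Convergent subsequences and uniqueness of cluster points (§D.6) | (5.6) and (5.7) with $x=z=\widehat\beta_\lambda$ |
| Geometric rate | A recursion for objective values, an initial gap bound, and a lower bound on $L$ (§D.6, Lemma D.3) | (5.6) with $z=\widehat\beta_\lambda$ |
| Warm start | Transfer of the residual, using regularity in $\lambda$ (Lemma D.4) | (5.10) |

The $\ell_1$ error bound of Lemma 5.2 is needed only for result 3 of Theorem 4.4. Conditions (b) and (e) of WLZ, symmetry of $q_\lambda$ and Lipschitz dependence of $q_\lambda'$ on $\lambda$, are never used.

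The proof also repairs two details of the original. Inequality (D.79) of WLZ bounds the norm of an entire gradient difference, whereas sparse eigenvalues give that bound only on small sets of coordinates, as in (5.3). Also, their Lemma D.3 yields $42$ for the constant stated as $21$ in their (4.14). Theorem 4.4 shows that the stated value is valid.

The individual inequalities in §5 are known.

- Inequality (5.9) is the three-point inequality for proximal-gradient steps (Beck and Teboulle, 2009). Its use to contract toward the minimizer of a strongly convex objective is textbook material (Beck, 2017, Chapter 10).
- The residual bound (5.7) follows Nesterov (2013) and Xiao and Zhang (2013, Lemma 2).
- Counting false selections through an upper sparse eigenvalue goes back at least to Zhang and Huang (2008). The form (5.8) is closest to Yang et al. (2014).
- Lemma 5.2 is a version of the usual Lasso error argument (Bickel, Ritov and Tsybakov, 2009), as adapted to concave penalties by WLZ. The proof of Theorem 4.6 also follows their route.
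- Uniqueness of sparse local solutions and their relation to global minimizers were studied by Zhang and Zhang (2012). Comparison with a best sparse vector is familiar from hard thresholding (Jain, Tewari and Kar, 2014).

To our knowledge, the new element is the use of (5.6) to obtain the invariant region, the limit and the rate together.

Related guarantees exist for other procedures. These include composite gradient descent with a side constraint (Loh and Wainwright, 2015), pathwise coordinate optimization (Zhao, Liu and Zhang, 2018), and sequences of convex relaxations (Fan et al., 2018). They do not concern the algorithm of §3. For the Lasso alone, Xiao and Zhang (2013) need $\widetilde s/s^*$ to grow only linearly in the condition number. Our argument keeps the quadratic dependence of WLZ.

## 7. Conclusion.

The computational and statistical guarantees of WLZ follow from three elementary lemmas. Near $\beta^*$, thresholding preserves sparsity. Among sparse vectors, an accepted step contracts toward every point whose objective value is no larger than that of the new iterate. These two facts keep the iterates near $\beta^*$ and drive them geometrically to the best sparse vector, which is the unique sparse local solution.
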